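# When the right graphical model beats the wrong one: Costs of moment matching in the computation-limited setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a Markov random field is fitted to data and then used to denoise a new observation by a convex variational method. Wainwright (2006) proposed fitting the parameters with the same relaxation, so that the errors of the resulting "wrong" model offset those of approximate inference. We ask whether the wrong model actually predicts better than the true parameter passed through the same algorithm and, if not, whether a better relaxation would repair it. On a fixed graph, we show that its excess error is larger by an unbounded factor at weak coupling and for well-separated mixture components. Our main result covers all tractable relaxations at once. Under the randomized exponential time hypothesis, there are three-state models of maximum degree four on which the tree-reweighted method with the true parameter is within a factor $1+\varepsilon$ of the Bayes error, while every subexponential-time method that knows only the node and edge marginals loses a constant factor. This factor can be made arbitrarily large at low signal-to-noise ratio, and at every signal-to-noise ratio under the strong form of the hypothesis.

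**Keywords:** Markov random field; convex surrogate; tree-reweighted sum-product; moment matching; sufficient statistics; prediction error; exponential time hypothesis.

## 1 Introduction

Using a Markov random field for prediction involves two intractable computations: fitting its parameters, and finding posterior marginals. A convex relaxation of the log partition function makes both tractable. The fitted parameter is then inconsistent, since it matches the moments of the data to the relaxation's pseudomarginals rather than to the model's marginals.

Wainwright [17] argued that this inconsistency is useful. He showed that the two errors cancel exactly when the new observation is pure noise, and used Lipschitz stability to bound the loss at other noise levels. In his experiments, the tree-reweighted procedure compares favorably with belief propagation and with an independence model. Later work refined the stability analysis [12], exhibited failures of learning with approximate inference [9, 11], and compared training objectives empirically [4].

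There is another natural competitor. One can estimate the parameter consistently, for instance by pseudolikelihood [1], and then run the *same* approximate predictor. This procedure is not evaluated in [17], and we know of no theorem comparing it with the wrong model at a positive signal-to-noise ratio (SNR).

### 1.1 Overview

We ask two questions. Is the wrong model better than the right one? Where it is not, can some other tractable relaxation close the gap?

For the first question, we find two regimes in which the right model wins by an unbounded factor. At weak coupling, moment matching gives up one order of accuracy, however accurate the surrogate is. When the mixture components are well separated, the true parameter is the only asymptotically optimal one, at every coupling strength.

The answer to the second question is no. Every surrogate likelihood depends on the data only through the node and edge marginals. We construct models on which no efficient use of these moments approaches the performance that the tree-reweighted method attains with the true parameter.

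The closest earlier results are due to Bresler, Gamarnik and Shah [2] and to Montanari [14], who proved that recovering *parameters* from moments is intractable. They leave the proposal of [17] untouched, because the wrong model makes no attempt to recover the parameter. We extend this intractability to *prediction*, with a per-node gap that does not vanish with the dimension. There are two new difficulties. A predictor receives a fresh noisy sample, which a reduction must supply. In addition, prediction from the true parameter must be easy on the same instances.

Section 2 states the problem. Section 3 treats a fixed graph, and Section 4 contains the main theorem. Section 5 discusses its scope, and the appendices prove the supporting facts.

## 2 Background and problem statement

### 2.1 Markov random fields and convex surrogates

Let $G=(V,E)$ be a connected graph with $N$ vertices, each carrying a label in $\{-1,1\}$ or in $\{-1,0,1\}$. A pairwise Markov random field has the form
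$$p(x;\theta)=\exp\{\langle\theta,\phi(x)\rangle-A(\theta)\},$$
where $\phi$ is a minimal set of node and edge statistics. The mean parameter $\mu(\theta)=\nabla A(\theta)$ encodes the node and edge marginals. We write $\theta^*$ for the true parameter and $\mu^*=\mu(\theta^*)$.

A convex surrogate $B$ is obtained by maximizing $\langle\theta,\tau\rangle$ plus a strictly concave entropy approximation over a convex set of pseudomarginals. The maximizer is $\tau(\theta)=\nabla B(\theta)$. The *tree-reweighted* (TRW) surrogate [19] uses the locally consistent node and edge tables, with entropy
$$H_\rho(\tau)=\sum_{s\in V}H(\tau_s)-\sum_{(s,t)\in E}\rho_{st}I(\tau_{st}).\tag{1}$$
Here $H$ is entropy, $I$ is mutual information, and $\rho_{st}>0$ is the probability that edge $(s,t)$ belongs to a random spanning tree. Logarithms are natural.

Like the performance analysis in [17], ours concerns the limit of infinite training data. The *wrong model* $\hat\theta$ then maximizes $\langle\theta,\mu^*\rangle-B(\theta)$, so that
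$$\nabla B(\hat\theta)=\mu^*.\tag{2}$$
For TRW, its potentials have the closed form [18]
$$\hat\theta_s=\log\mu_s^*,\qquad \hat\theta_{st}=\rho_{st}\log\frac{\mu^*_{st}}{\mu^*_s\mu^*_t}.\tag{3}$$

### 2.2 The prediction problem

A new sample $X\sim p(\cdot\,;\theta^*)$ is observed through
$$Y_s=aX_s+W_s,\qquad W_s\sim N(0,1)\ \text{independent}.\tag{4}$$
Conditioning on $Y$ adds the node potentials $\gamma_s(j)=ajY_s-a^2j^2/2$. Given a parameter $\theta$, the surrogate predicts
$$\hat x_s=\sum_j j\,\tau_s(j;\theta+\gamma).$$
Let $\mathrm R(\theta)=N^{-1}\mathbb E\|\hat x-X\|^2$ be its mean-squared error (MSE), and let $\mathrm R^{\rm opt}$ be the MSE of $\mathbb E[X\mid Y]$. The *loss* is
$$\Delta\mathrm R(\theta)=\mathrm R(\theta)-\mathrm R^{\rm opt}=N^{-1}\,\mathbb E\big\|\hat x-\mathbb E[X\mid Y]\big\|^2.$$
Our goal is to compare $\Delta\mathrm R(\hat\theta)$ with $\Delta\mathrm R(\theta^*)$.

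Model (4) is a normalized form of the equal-variance Gaussian mixture in [17]. There, one predicts $Z_s\sim N(\nu X_s,v)$ from $\alpha Z_s+\sqrt{1-\alpha^2}\,W_s$. Rescaling gives (4) with $a=\alpha\nu/\sqrt{\alpha^2v+1-\alpha^2}$. Since $\mathbb E[Z_s\mid X_s,Y_s]$ is affine in $X_s$ with constant slope, the loss for $Z$ is a fixed multiple of the loss for $X$.

## 3 Analysis on a fixed graph

In this section the labels are $\pm1$ and $\theta=(h,J)$, so that
$$p(x;\theta)\propto\exp\Big\{\sum_s h_sx_s+\sum_{(s,t)}J_{st}x_sx_t\Big\}.$$
The observation adds $aY$ to $h$, and the prediction is $\nabla_hB(h+aY,J)$. We use two properties of a surrogate.

**Definition 1.** The surrogate $B$ is *accurate to order $k\ge2$* if:

- it is smooth, with a positive definite and bounded Hessian;
- for each $h$, we have $(B-A)(h,J)=O(\|J\|^k)$ as $J\to0$;
- $\|\nabla_h(B-A)(h,J)\|\le C\|J\|^k$ for some constant $C$ and all $(h,J)$.

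We write $D(h,J)$ for the term of degree $k$ in the Taylor expansion of $B-A$ in $J$.

**Definition 2.** The surrogate $B$ *respects conditioning* if, for every $J$ and $s$, the function
$$h\mapsto\operatorname{atanh}\big(\partial B/\partial h_s\big)-h_s$$
is bounded, and tends to $\sum_tJ_{st}x_t$ whenever $h_s$ is fixed and $x_th_t\to+\infty$ for all $t\ne s$. Here $x$ is any vector of signs.

The next lemma is proved in Appendix A.

**Lemma 1.** *The TRW surrogate is accurate to order two. Both it and the exact function $A$ respect conditioning.*

### 3.1 Weak coupling

If $B$ has an error of order $\|J\|^k$, so do its node pseudomarginals. Its edge pseudomarginals are derivatives in $J$, and therefore have a larger error, of order $\|J\|^{k-1}$. The same difference in accuracy motivates linear response methods [20]. Moment matching transfers the larger error into the couplings, and from there into the predictions.

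Fix $a>0$ and $(h,J)$. Let $M_s=\tanh(h_s+aY_s)$, with $Y$ drawn from the uncoupled model $(h,0)$. These variables are independent and nondegenerate, with means $m_s=\tanh h_s$. For a parameter vector $\xi$, define
$$\mathcal Q(\xi)=\frac1N\sum_s\mathbb E\big[(1-M_s^2)^2\big]\sum_{t\sim s}\xi_{st}^2\operatorname{var}(M_t).$$

**Proposition 1.** *Let $B$ be accurate to order $k$, and let $\theta^*=(h,\epsilon J)$. As $\epsilon\to0$,*
$$\Delta\mathrm R(\theta^*)=O(\epsilon^{2k}),\qquad \Delta\mathrm R(\hat\theta)=\big(\mathcal Q(\xi)+o(1)\big)\,\epsilon^{2k-2},$$
*where $\xi=-[\nabla^2B(h,0)]^{-1}\big(0,\nabla_JD(h,J)\big)$. If $D(h,J)\ne0$, then $\mathcal Q(\xi)>0$.*

*Proof.* The first estimate is immediate from Definition 1. That definition also gives $\nabla B(h',0)=\nabla A(h',0)$ for all $h'$, and
$$\nabla(B-A)(\theta^*)=\epsilon^{k-1}\big(0,\nabla_JD(h,J)\big)+O(\epsilon^k).$$
Applying the inverse function theorem to (2), we obtain
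$$\hat\theta=\theta^*+\epsilon^{k-1}\xi+O(\epsilon^k).\tag{5}$$

Differentiating $\nabla B(h',0)=\nabla A(h',0)$ in $h'$ shows that the two Hessians have the same node rows at $(h',0)$. The Hessian of $A$ is a covariance matrix, so
$$[\nabla^2B(h',0)\,\xi]_s=(1-\tanh^2h'_s)\Big(\xi_s+\sum_{t\sim s}\xi_{st}\tanh h'_t\Big).\tag{6}$$
At $h'=h$ this expression vanishes by the definition of $\xi$. Hence $\xi_s=-\sum_t\xi_{st}m_t$.

By (5) and (6), for each fixed $Y$ the wrong-model prediction at $s$ differs from the Bayes prediction by
$$\epsilon^{k-1}(1-M_s^2)\sum_{t\sim s}\xi_{st}(M_t-m_t)+o(\epsilon^{k-1}).$$
The difference is $O(\epsilon^{k-1})$ uniformly in $Y$, by the two uniform bounds in Definition 1. The law of $Y$ converges in total variation to the uncoupled law. Bounded convergence and independence now give the second estimate.

If $D(h,J)\ne0$, Euler's identity $\langle J,\nabla_JD\rangle=kD$ gives $\xi\ne0$. The node part of $\xi$ is a linear function of its edge part, so some $\xi_{st}$ is nonzero. Thus $\mathcal Q(\xi)>0$. ∎

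For TRW, formula (3) gives
$$\hat J_{st}=\frac{\rho_{st}}4\log\frac{\mu^*_{st}(1,1)\,\mu^*_{st}(-1,-1)}{\mu^*_{st}(1,-1)\,\mu^*_{st}(-1,1)}=\rho_{st}\,\epsilon J_{st}+O(\epsilon^2).$$
Therefore $\xi_{st}=-(1-\rho_{st})J_{st}$. A graph with a cycle has some $\rho_{st}<1$. On every such graph with nonzero couplings, the wrong model has loss $\Theta(\epsilon^2)$, while the true parameter has loss $O(\epsilon^4)$.

The experiments in [17] found TRW slightly worse than belief propagation at weak coupling. Proposition 1 shows that the leading term of the TRW loss there is caused entirely by the estimator.

### 3.2 Well-separated components

We now keep the couplings fixed and let $a\to\infty$. Define
$$\eta_s(x;\theta)=h_s+\sum_tJ_{st}x_t,\qquad S(\theta)=\sum_s\mathbb E\,e^{-X_s\eta_s(X;\theta)},$$
where $X$ follows the true model. The function $S$ is the population objective of minimum probability flow [15] and of interaction screening [16]. It also governs the prediction error.

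**Proposition 2.** *If $B$ respects conditioning, then for all $\theta^*$ and $\theta$,*
$$\lim_{a\to\infty}\frac{\Delta\mathrm R(\theta)}{\mathrm R^{\rm opt}}=\frac{S(\theta)}{S(\theta^*)}-1.$$
*The limit is zero if and only if $\theta=\theta^*$.*

*Proof.* We adapt the scalar high-SNR calculation (see [13]). Condition on $X=x$, fix $s$, and put $u=ax_sY_s$. This variable has density
$$\frac{e^{-a^2/2}}{a\sqrt{2\pi}}\;e^{u-u^2/(2a^2)}.$$
The squared error at $s$ is $(1-\tanh(u+x_s\zeta))^2$, where $\zeta$ is a function of $Y$ that is bounded uniformly in $a$.

Fix $u$ and the noise variables $W_t$ for $t\ne s$. Then $ax_tY_t\to\infty$, so Definition 2 gives $\zeta\to\eta_s(x;\theta)$. The function $e^u(1-\tanh(u-C))^2$ is integrable for every $C$, and
$$\int_{\mathbb R}e^u(1-\tanh(u+b))^2\,du=e^{-b}\int_0^\infty\frac{4\,dv}{(1+v^2)^2}=\pi e^{-b}.$$
Dominated convergence yields
$$N\,\mathrm R(\theta)=(1+o(1))\sqrt{\pi/2}\;a^{-1}e^{-a^2/2}\,S(\theta).$$
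The same calculation with $A$ and $\theta^*$ evaluates $\mathrm R^{\rm opt}$, which proves the limit.

Finally, averaging over $X_s$ given the other labels gives
$$S(\theta)-S(\theta^*)=\sum_s\mathbb E\,\frac{\cosh\big(\eta_s(X;\theta)-\eta_s(X;\theta^*)\big)-1}{\cosh\eta_s(X;\theta^*)}.$$
This vanishes exactly when all local fields agree, that is, when $\theta=\theta^*$. ∎

On a graph with a cycle, the TRW map $\theta^*\mapsto\hat\theta$ is analytic by (3), and is not the identity by Section 3.1. Hence, for almost every model, the wrong parameter raises the MSE by a fixed positive percentage in this limit, and the true parameter does not.

## 4 Performance bounds for all tractable surrogates

The preceding results fix the surrogate and compare losses that tend to zero. They leave open the possibility that a sufficiently good tractable surrogate is never much worse than TRW with the true parameter. We now rule this out.

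### 4.1 Problem set-up

**Models.** We use labels $\{-1,0,1\}$, also called colors, and Potts distributions
$$p(x)\propto\exp\Big\{\sum_{(s,t)\in E}J_{st}\,\mathbb I[x_s=x_t]\Big\}.$$
We allow $J_{st}=+\infty$, an *equality edge*, and $J_{st}=-\infty$, an *inequality edge*. TRW then optimizes over the locally consistent tables that obey these constraints. Finite couplings are discussed below.

**Methods.** A *moment-based method* is any randomized algorithm that receives $(G,\mu^*,Y)$ and returns an estimate in $[-1,1]^V$. Real numbers are supplied to whatever precision the algorithm requests. The definition includes the joint estimation and prediction procedure of [17] with any surrogate and any regularizer. It also permits different surrogates in the two steps, or no surrogate at all.

**Complexity assumption.** For $\kappa>0$, consider the following statement.

> $\mathrm H(\kappa)$: There is a constant $\Lambda$ such that no randomized algorithm running in time $O(e^{\kappa n})$ finds, with probability at least $2/3$, the solution of every uniquely satisfiable CNF formula with $n$ variables, at most $\Lambda n$ clauses, and at most $\Lambda$ literals per clause.

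The randomized exponential time hypothesis (ETH) implies $\mathrm H(\kappa)$ for some $\kappa>0$. Its strong form (SETH) implies $\mathrm H(\kappa)$ for every $\kappa<\log2$. Appendix B recalls why.

Let $C(a)$ be the mutual information between a uniform sign and its observation through (4). It satisfies $C(a)<\log2$ and $C(a)\le a^2/2$.

### 4.2 Separation between parameters and moments

**Theorem 1.** *Assume $\mathrm H(\kappa)$, and fix a rational $a>0$. There is a constant $c>0$ such that, for every $\varepsilon>0$, some family of three-state Potts models of maximum degree four has the following properties.*

*(a) The Bayes error $\mathrm R^{\rm opt}$ is bounded away from zero over the family.*

*(b) On every member, and for all edge weights $\rho$, TRW with the true parameter satisfies*
$$\mathrm R(\theta^*)\le(1+\varepsilon)\,\mathrm R^{\rm opt}.$$

*(c) Every moment-based method running in time $2^{o(N)}$ has MSE at least $(1+c)\,\mathrm R^{\rm opt}$ on infinitely many members.*

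*If $C(a)<\kappa$, then $c$ may be taken arbitrarily large.*

We comment on the statement before proving it.

**Size of the gap.** By (a), the loss in (c) is a constant per node. It can be any prescribed multiple of the Bayes error: for all sufficiently small $a$ under ETH, and for every $a$ under SETH. Only part (c) uses the hypothesis.

**Cost of consistent estimation.** In our construction, a single training sample determines $\theta^*$ in polynomial time with probability at least $2/5$. The consistent procedure is therefore efficient from data to prediction.

**Finite couplings.** Fix a member and weights $\rho$, and replace $\pm\infty$ by $\pm\beta$. As $\beta\to\infty$, the law of $X$ converges. For each observation, the TRW optimum converges to the constrained optimum, by compactness and strict concavity. A method with bounded running time can request only bounded precision, so the limiting moments are a valid input for all large $\beta$. With this input all three MSEs converge. The separation thus persists for finite couplings.

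### 4.3 Construction of the models

The model has two phases. In the *active* phase, the labels display the solution of a formula. In the *idle* phase, they carry no information about it, except at certain probe vertices. A probe leans toward its bit of the solution in one phase and away from it in the other, and the two effects cancel exactly in $\mu^*$. Good prediction in the idle phase nevertheless requires knowing the bit.

The remaining moments are hidden by color symmetry, as in the zero-knowledge proof for three-coloring of Goldreich, Micali and Wigderson [7].

Fix a rational $w>1$ and an integer $K\ge1$. Let $\Phi$ be a formula as in $\mathrm H(\kappa)$, with variables $\mathsf x_1,\dots,\mathsf x_n$ and solution $\sigma\in\{\pm1\}^n$, where $+1$ means true.

**Step 1: The backbone.** Introduce a variable $\mathsf x_0$. Add the literal $\bar{\mathsf x}_0$ to every clause, and add the clauses $\mathsf x_0\vee\bar{\mathsf x}_i$ for $1\le i\le n$. The new formula has exactly two solutions: all variables false, or $\mathsf x_0$ true and the others equal to $\sigma$.

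We encode it by a standard reduction to coloring (cf. [5]), with two additions. All edges in this step are inequality edges unless stated otherwise.

1. Take a triangle $\mathsf T,\mathsf F,\mathsf O$, and a triangle $\mathsf x_i,\bar{\mathsf x}_i,\mathsf O$ for each $0\le i\le n$. A literal is true when it has the color of $\mathsf T$.
2. A *gate* is a new triangle with two corners joined to two respective inputs; the third corner is its output. The output can copy either input, and must do so when the inputs agree. Combine the literals of each clause by a chain of gates, and join the last output to $\mathsf T$ by an equality edge. The chain can be colored exactly when the clause is satisfied.
3. Add a triangle $\mathsf p,\bar{\mathsf p},\mathsf T$ and the edges $(\mathsf p,\bar{\mathsf x}_0)$ and $(\bar{\mathsf p},\mathsf x_0)$. Then $\mathsf p$ has the color of $\mathsf F$ if $\mathsf x_0$ is false, and the color of $\mathsf O$ if $\mathsf x_0$ is true.
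4. For $1\le i\le n$, add a vertex $\mathsf v_i$ joined to $\mathsf p$ and $\bar{\mathsf x}_i$.

Call a coloring idle if $\mathsf x_0$ is false, and active otherwise. Let $(\mathsf S_i,\bar{\mathsf S}_i)$ denote $(\mathsf T,\mathsf F)$ if $\sigma_i=1$, and $(\mathsf F,\mathsf T)$ if $\sigma_i=-1$. The vertex $\mathsf v_i$ has the color of $\mathsf O$ in the idle phase, and that of $\mathsf S_i$ in the active phase.

**Step 2: The probes.** For $1\le i\le n$, add a probe $\mathsf z_i$ joined to $\mathsf v_i,\mathsf S_i,\bar{\mathsf S}_i$, with respective couplings
$$2\log w,\qquad 2\log w,\qquad 3\log w.$$
Its neighbors are $\mathsf v_i,\mathsf T,\mathsf F$ regardless of $\sigma_i$. Given the backbone, the probes are independent, and $\mathsf z_i$ takes each color with probability proportional to the following entries.

| Phase | Color of $\mathsf S_i$ | Color of $\bar{\mathsf S}_i$ | Color of $\mathsf O$ | Row sum |
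|---|---|---|---|---|
| Idle | $1$ | $w$ | $1$ | $Z_0=w+2$ |
| Active | $w$ | $1$ | $w^{-3}$ | $Z_1=w+1+w^{-3}$ |

Join every $\mathsf v_i$ to $\mathsf O$ with a common coupling $\lambda$, chosen so that the odds of the two phases are $Z_0:Z_1$. If the backbone has $C_0$ idle and $C_1$ active colorings, this means
$$\frac{e^{\lambda n}\,C_0\,(w^2Z_0)^n}{C_1\,(w^3Z_1)^n}=\frac{Z_0}{Z_1}.\tag{7}$$
Since $1\le C_0,C_1\le3^{O(n)}$, all finite couplings are bounded in absolute value by a constant $L=L(w,\Lambda)$.

An active sample, which has probability $Z_1/(Z_0+Z_1)\ge2/5$, reveals $\sigma$. Given $\sigma$, the counts in (7) factor over clauses, and $\theta^*$ is computable in polynomial time.

**Step 3: Degrees and repetition.** Replace each non-probe vertex of degree $d$ by a path of $d$ copies joined by equality edges, with each copy inheriting one original edge. Let $U$ be the set of these copies, so that $|U|=O(n)$. To each $u\in U$, attach a pendant path of $K-1$ further vertices, again using equality edges. The resulting graph is connected, has maximum degree at most four, and has $N=K|U|+n$ vertices.

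Let $\mathcal E$ be the event that the phase is idle and $(\mathsf T,\mathsf F,\mathsf O)$ have labels $(1,-1,0)$. Since $Z_0\ge Z_1$, color symmetry gives $\mathbb P(\mathcal E)\ge1/12$.

**Lemma 2.** *Given only $\Phi$, one can compute $G$ and $\mu^*$, and sample $X_U$ conditionally on $\mathcal E$, in polynomial time.*

*Proof.* Constructing $G$ does not require $\sigma$. By color symmetry, the node marginals are uniform and each edge marginal is determined by $\mathbb P(X_s=X_t)$.

This probability is $1$ on equality edges, $0$ on inequality edges, and $Z_0/(Z_0+Z_1)$ on the edges $(\mathsf v_i,\mathsf O)$. By (7), the table divided by $Z_0+Z_1$ is the joint law of the phase and a probe. Thus each of the three edges at a probe has agreement probability
$$\frac{w+1}{Z_0+Z_1}.$$
None of these numbers depends on $\sigma$.

On $\mathcal E$, all labels in $U$ outside the gates are known. The chains of gates are independent, and each is uniform over its valid colorings. Each chain has bounded size, so it can be sampled by enumeration. ∎

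### 4.4 Proof of Theorem 1

We compare every predictor with the oracle $o=\mathbb E[X\mid X_U,Y]$, which is exact away from the probes. By color symmetry, its MSE at a probe is a number $r>0$ depending only on $a$ and $w$. Predicting the most likely color in the table shows that $r\le8/w$. For any possibly randomized estimate $\hat x$ based on $Y$, orthogonality gives
$$\mathbb E\|\hat x-X\|^2=rn+\mathbb E\|\hat x-o\|^2.\tag{8}$$

The first ingredient is that TRW with the true parameter is close to the oracle.

**Lemma 3.** *There is a constant $C'=C'(w,\Lambda)$ such that, for all $K$ and $\rho$, the TRW prediction with the true parameter satisfies*
$$\mathbb E\|\hat x-o\|^2\le C'Ke^{-a^2K/8}\,n.$$

*Proof.* Pendant edges belong to every spanning tree, so they have $\rho_{st}=1$. Under the equality constraints, each pendant vertex has the same pseudomarginal as its root. Its entropy in (1) cancels the mutual information on the edge leading to it. We may therefore remove the pendant paths, and give each $u\in U$ the sum $\Gamma_u$ of the $K$ observation potentials on its path.

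Let $\tau$ be the TRW optimum. Define
$$e_u=1-\tau_u(X_u),\qquad G_u=\Gamma_u(X_u)-\max_{j\ne X_u}\Gamma_u(j).$$
Let $q_i$ be the law of $X_{\mathsf z_i}$ given $(X_U,Y)$. Let $\tau^\circ$ consist of the marginals of the product law that fixes $U$ at $X_U$ and draws the probes from the $q_i$. It is feasible, and all its mutual informations vanish.

We compare the objective at $\tau$ and $\tau^\circ$ term by term:

- The observation term at $u$ increases by at most $-G_ue_u$.
- Replacing an endpoint $u\in U$ of an edge by its true label changes the agreement probability by at most $e_u$. Each $u$ meets at most three edges with finite couplings, so these replacements change the objective by at most $3L\sum_ue_u$.
- After the replacements, the linear and entropy terms at probe $i$ equal their value at $q_i$ minus $\mathrm{KL}(\tau_{\mathsf z_i}\|q_i)$.
- The mutual information terms at $\tau$ are nonpositive.

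Optimality of $\tau$ therefore implies
$$0\le\sum_u\big[H(\tau_u)-(G_u-3L)e_u\big]-\sum_i\mathrm{KL}(\tau_{\mathsf z_i}\|q_i).$$
Add $\sum_ue_u$ to both sides and maximize each bracket over $\tau_u$. This gives
$$\sum_ue_u+\sum_i\mathrm{KL}(\tau_{\mathsf z_i}\|q_i)\le\sum_u\log\big(1+2e^{3L+1-G_u}\big).\tag{9}$$

For $j\ne X_u$, a Gaussian integral yields
$$\mathbb E\big[e^{(\Gamma_u(j)-\Gamma_u(X_u))/2}\,\big|\,X\big]=e^{-Ka^2(j-X_u)^2/8}\le e^{-Ka^2/8}.$$
Hence $\mathbb E\,e^{-G_u/2}\le2e^{-Ka^2/8}$. Since $\log(1+x)\le\sqrt x$, the right side of (9) has expectation at most $2\sqrt2\,e^{(3L+1)/2}\,|U|\,e^{-Ka^2/8}$.

Finally, Pinsker's inequality gives
$$\|\hat x-o\|^2\le4K\sum_ue_u+2\sum_i\mathrm{KL}(\tau_{\mathsf z_i}\|q_i),$$
and the lemma follows. ∎

The second ingredient is that the observation does not make $\sigma$ easy to find. On $\mathcal E$, the probe observations are independent of one another and of all other observations. Writing $\varphi$ for the standard normal density, $Y_{\mathsf z_i}$ has density $f_{\sigma_i}$, where
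$$f_b(y)=\frac{w-1}{w+2}\,\varphi(y+ab)+\frac1{w+2}\sum_{j=-1}^1\varphi(y-aj),\qquad b=\pm1.$$
Put $\bar f=(f_1+f_{-1})/2$ and $I_w=\mathrm{KL}(f_1\|\bar f)$. Convexity of relative entropy gives
$$I_w\le\frac{w-1}{w+2}\,C(a).\tag{10}$$

A reduction can thus afford to guess the observation. Guessing noisy advice under an exponential-time assumption is also used by Ghoshal, Makarychev and Makarychev [6]. Let $H_2$ denote binary entropy and $d_H$ Hamming distance.

**Lemma 4.** *Assume $\mathrm H(\kappa)$, fix $w$ and $K$, and let $\delta\in(0,1/2)$ be rational with*
$$I_w+\delta+H_2(\delta)<\kappa.\tag{11}$$
*No algorithm running in time $2^{o(N)}$ on input $(G,\mu^*,Y)$ returns $\hat\sigma$ satisfying*
$$\mathbb E[d_H(\hat\sigma,\sigma)\mid\mathcal E]\le\delta n/2$$
*for all but finitely many formulas $\Phi$.*

*Proof.* Suppose that such an algorithm exists. Let $P$ be the law of $Y$ given $\mathcal E$. Obtain $Q$ from $P$ by replacing each $f_{\sigma_i}$ with $\bar f$. By Lemma 2, we can compute $(G,\mu^*)$ and sample from $Q$ without knowing $\sigma$.

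Under $P$, Markov's inequality gives $d_H(\hat\sigma,\sigma)\le\delta n$ with probability at least $1/2$. Since $f_{-1}(y)=f_1(-y)$, the variable $\log(dP/dQ)$ is, under $P$, a sum of $n$ bounded i.i.d. terms with mean $I_w$. For large $n$, it exceeds $(I_w+\delta)n$ with probability at most $1/4$. Consequently,
$$Q\big(d_H(\hat\sigma,\sigma)\le\delta n\big)\ge\tfrac14e^{-(I_w+\delta)n}.$$

Run the algorithm on $\lceil8e^{(I_w+\delta)n}\rceil$ independent samples from $Q$. After each run, test every assignment within distance $\delta n$ of the output against $\Phi$. There are at most $e^{H_2(\delta)n}$ such assignments. We find $\sigma$ with probability at least $1-e^{-2}>2/3$.

Since $N=O(n)$, the total time is $e^{(I_w+\delta+H_2(\delta)+o(1))n}$. The finitely many exceptional formulas can be solved by exhaustive search. By (11), this contradicts $\mathrm H(\kappa)$. ∎

**Choice of constants.** On $\mathcal E$, we have $o_{\mathsf z_i}=g_{\sigma_i}(Y_{\mathsf z_i})$. Here $g_b(y)$ is the posterior mean under the prior with weight $w$ on label $-b$ and weight one on each other label. Raising the weight of the largest label increases the posterior mean, and raising that of the smallest decreases it. Hence $g_{-1}(y)>g_1(y)$ for all $y$.

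We choose $w,\delta,c$ and a rational $d>0$ so that (11) holds, together with
$$\int_{\{g_{-1}-g_1<d\}}f_b(y)\,dy\le\frac\delta4\quad(b=\pm1),\qquad\quad\frac{384\,c\,r}{d^2}\le\frac\delta4.\tag{12}$$

For general $a$, use (10) to take $w$ so close to one that $I_w<\kappa$. Then take $\delta$, $d$ and $c$ sufficiently small, in that order.

If $C(a)<\kappa$, let $c>0$ be arbitrary. Choose $\delta$ with $C(a)+\delta+H_2(\delta)<\kappa$, so that (11) holds for every $w$. As $w\to\infty$, we have $r\to0$ and $g_b(y)\to-b$ for each $y$. Moreover, $f_b(y)\le\sum_j\varphi(y-aj)$. By dominated convergence, (12) holds with $d=1$ for all large $w$.

Given $\varepsilon$, we may decrease it so that $\varepsilon\le c/(1+c)$. Choose $K$ with $C'Ke^{-a^2K/8}\le\varepsilon r$. The family consists of the resulting models for all formulas $\Phi$.

**Parts (a) and (b).** Identity (8) and Lemma 3 give
$$rn\le N\,\mathrm R^{\rm opt}\le N\,\mathrm R(\theta^*)\le(1+\varepsilon)\,rn.\tag{13}$$
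Since $N=O(n)$, both claims follow.

**Part (c).** Suppose that a moment-based method running in time $2^{o(N)}$ has MSE below $(1+c)\mathrm R^{\rm opt}$ on all but finitely many members. By (8) and (13), its output satisfies
$$\mathbb E\|\hat x-o\|^2\le\big[(1+c)(1+\varepsilon)-1\big]rn\le2crn.$$
Since $\mathbb P(\mathcal E)\ge1/12$, the conditional expectation given $\mathcal E$ is at most $24crn$.

Compare $\hat x_{\mathsf z_i}$ with the midpoint of $g_1(Y_{\mathsf z_i})$ and $g_{-1}(Y_{\mathsf z_i})$, to accuracy $d/4$. Set $\hat\sigma_i=1$ if it is below the midpoint, and $\hat\sigma_i=-1$ otherwise. On $\mathcal E$, an error implies either that the two values differ by less than $d$, or that $|\hat x_{\mathsf z_i}-o_{\mathsf z_i}|\ge d/4$. By (12),
$$\mathbb E[d_H(\hat\sigma,\sigma)\mid\mathcal E]\le\frac{\delta n}4+\frac{16}{d^2}\cdot24crn\le\frac{\delta n}2.$$
This contradicts Lemma 4 and completes the proof. ∎

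## 5 Discussion

The cancellation found in [17] makes the wrong model exact when the observation carries no information. Our results show that this advantage can reverse once the observation is informative. On a fixed graph, it reverses at weak coupling and for well-separated components. In high dimension, under the exponential time hypothesis, no tractable surrogate avoids the reversal on all models. The obstruction is the reduction of the data to their sufficient statistics, a step shared by all surrogate likelihoods.

Theorem 1 has three limitations.

- It concerns population moments. The fluctuations of empirical moments can reveal more to a specially designed algorithm, although surrogate-likelihood estimators converge to the limit studied here [17].
- It concerns the marginals of the given graph. It does not apply to estimators that use further statistics, such as pseudolikelihood or direct minimization of prediction error [4].
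- The construction uses three labels and hard constraints, or finite couplings that grow with the instance.

Whether a constant gap persists for binary models with bounded degrees and bounded couplings remains open.

## A Proof of Lemma 1

The TRW optimum lies in the interior of the local polytope and is given by a fixed point of the reweighted sum-product updates [19]. The entropy (1) is smooth there, and is strongly concave [17, Lemma 3]. By the inverse function theorem, $B$ is smooth and $\nabla^2B=(-\nabla^2H_\rho)^{-1}$ is positive definite and bounded.

At $J=0$, the optimum consists of the exact marginals of the product distribution. Both $B-A$ and its gradient vanish there, so $B-A=O(\|J\|^2)$.

In spin coordinates, the fixed point equations read
$$\frac{\partial B}{\partial h_s}=\tanh b_s,\qquad b_s=h_s+\sum_{t\sim s}\rho_{st}u_{ts},\qquad \tanh u_{ts}=\tanh\Big(\frac{J_{st}}{\rho_{st}}\Big)\tanh(b_t-u_{st}).$$
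They imply $|u_{ts}|\le|J_{st}|/\rho_{st}$. Thus $b_t-u_{st}=h_t+O(\|J\|)$, uniformly in $h$. For $\|J\|\le1$, substitution gives
$$\frac{\partial B}{\partial h_s}=\tanh h_s+(1-\tanh^2h_s)\sum_tJ_{st}\tanh h_t+O(\|J\|^2),$$
again uniformly in $h$. The exact mean has the same uniform expansion, because the third derivatives of $A$ are cumulants of bounded variables. This proves the last condition of Definition 1 for $\|J\|\le1$. For larger $J$, it follows because both means lie in $[-1,1]$.

The same equations give $|b_s-h_s|\le\sum_t|J_{st}|$. If $x_th_t\to\infty$, then $u_{ts}\to x_tJ_{st}/\rho_{st}$. Hence TRW respects conditioning.

For exact inference, let $\mathbb E'$ denote expectation in the model with $s$ deleted. Then
$$\operatorname{atanh}\Big(\frac{\partial A}{\partial h_s}\Big)-h_s=\frac12\log\frac{\mathbb E'\exp(\sum_tJ_{st}X_t)}{\mathbb E'\exp(-\sum_tJ_{st}X_t)}.$$
This expression is bounded by $\sum_t|J_{st}|$ in absolute value, and has the required limit. ∎

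## B The complexity assumption

Let $s_k$ be the infimum of the exponents $s$ for which $k$-SAT has a randomized algorithm running in time $O(2^{sn})$. Define $s'_k$ in the same way for formulas promised to have at most one solution. Randomized ETH states that $s_3>0$, and randomized SETH that $s_k\to1$ (cf. [8]). We use two published results.

- **Isolation [3].** We have $\lim_ks'_k=\lim_ks_k$. Moreover, $s_3>0$ implies $s'_3>0$.
- **Sparsification [10].** For every $k$ and $\epsilon>0$, a $k$-CNF can be written, in time $2^{\epsilon n}\operatorname{poly}(n)$, as a disjunction of at most $2^{\epsilon n}$ $k$-CNFs on the same variables, each with $O_{k,\epsilon}(n)$ clauses.

If the original formula has at most one solution, so does every formula in the disjunction. If $\mathrm H(\kappa)$ fails, we can run the resulting search algorithm on each of them and verify its answer. This gives $s'_k\log2\le\kappa$ for all $k$. Thus $\mathrm H(\kappa)$ holds whenever $\kappa<\sup_ks'_k\log2$, which yields both implications stated in Section 4.1.
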